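\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Strong Resilience of Dynamical Flow Networks under Routing with Memory: Multi-Hop Information, Cycles and Cluster Residual Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the strong resilience of a dynamical flow network depends on what its nodes observe. The network may have cycles and several origins. Each node observes a prescribed set of link densities, and can split its inflow but cannot hold it back. For a nominal flow that is positive and below capacity on every link, we show that no routing policy, with or without memory, has strong resilience above the \emph{minimum cluster residual capacity}. This is a min-cut quantity computed on the strongly connected components of an influence graph. We construct a policy attaining the bound under a relay condition, which holds for all observation patterns when every non-destination node has two distinct successors. The policy uses memory, a common clock and noiseless observations. For acyclic networks with one-hop information, the bound is the minimum node residual capacity of Como, Savla, Acemoglu, Dahleh and Frazzoli. If every non-destination node has at least two outgoing links, two hops of information already give the residual capacity of the whole network, which no amount of information can exceed. Examples show that neither the relay condition nor memory can be dropped from the general theorem.
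\end{abstract}

\section{Introduction}

When links of an infrastructure network lose capacity, the flow often has to be diverted far upstream of the damage, by nodes that cannot see it. The loss that the network can absorb therefore depends on the information available to its routing nodes as well as on its spare capacity.

Como, Savla, Acemoglu, Dahleh and Frazzoli \cite{PartI,PartII} made this precise with \emph{dynamical flow networks}. In their model the outflow of a link is an increasing function of its density, and each node splits its inflow among its outgoing links. The \emph{strong resilience} is the least total reduction of the flow functions that causes a loss of throughput. The main theorem of \cite{PartII} concerns acyclic networks with one origin, in which each node reacts without memory to the densities on its own outgoing links. The best strong resilience is then the minimum node residual capacity, which can be far below the residual capacity of a minimum cut. It is stated in \cite{PartII}, without proof, that global information closes this gap. Intermediate amounts of information, and topologies with cycles, are left there as open directions.

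This paper addresses both. We allow cycles, several origins and policies with memory, and let each node observe any set of links containing its outgoing links. Flows and observations together determine which nodes can influence which, and we call a class of mutually influencing nodes a \emph{cluster}. For a nominal flow that is positive and below capacity on every link, no policy does better than the smallest residual min-cut capacity of a cluster. Under a relay condition (Assumption~\ref{a:relay}), a policy with memory, a common clock and noiseless observations attains this value. In particular, when every non-destination node has a routing choice, the entire gap between local and global information is closed by the second hop.

The closest later results close the gap by adding a control action. Como, Lovisari and Savla \cite{CLS} attain the network residual capacity with local information on general topologies, by letting nodes throttle the outflow of their incoming links, much as in back-pressure routing \cite{TE}. See also \cite[Theorem 8]{Como} and the review \cite{SSD}. We allow no such flow control. Without it, these references give the one-hop value on acyclic networks, and we know of no characterization for intermediate information. The works \cite{SCD,YRD} concern models with irreversible link failures.

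Several of our tools are borrowed. Sending messages through the plant, and grouping control stations into strongly connected components, are classical in decentralized linear control \cite{KHY,AM,GA}. Our update of the routing fractions is of Gallager's type \cite{Gallager}; see also \cite{BK}. Using slow adaptation towards a Wardrop equilibrium for resilience was suggested in \cite{PartII}, on the basis of \cite{Multi}. That analysis assumes concave flow functions and route preferences confined to a set feasible for the true capacities, and gives convergence to a neighborhood. Here the capacities are unknown, links may be overloaded on the way, and exact convergence is needed. Finally, our diffusivity inequality and the induction built on it extend \cite[Lemmas 1 and 2]{PartII} from nodes to clusters.

In summary, we contribute: (i) an upper bound on strong resilience for every information structure; (ii) a policy attaining it under the relay condition; (iii) a linear program for optimizing the bound over nominal flows; and (iv) a network with a cycle on which memoryless policies fall short of the bound by an arbitrarily large factor.

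Section~\ref{s:model} sets up the model, and Section~\ref{s:main} states the main results. Section~\ref{s:select} treats equilibrium selection, Section~\ref{s:memory} treats memoryless policies, and Section~\ref{s:end} lists what remains open. The two theorems are proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}.

We use the following notation. For a vector $y$ and an index set $A$, $y(A):=\sum_{i\in A}y_i$. Vector inequalities are entrywise, $\one$ is the all-one vector, $|\cdot|$ is the Euclidean norm or the cardinality, and $[r]_+:=\max\{r,0\}$. A link $e$ has tail $\sigma(e)$ and head $\tau(e)$. The links leaving and entering a node $v$ form the sets $\mc E_v^+$ and $\mc E_v^-$, and $y^v$ is the restriction of $y$ to $\mc E_v^+$. For a node set $S$, $\mc E_S$ is the set of links with tail in $S$, and $\partial S\subseteq\mc E_S$ consists of those with head outside $S$.

\section{Dynamical flow networks and information structures}\label{s:model}

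We take the model of \cite{PartII} and enlarge its classes of topologies and policies.

\begin{definition}[Flow network]
A \emph{flow network} consists of a finite directed multigraph without self-loops, with node set $\mc V\cup\{n\}$ and link set $\mc E$, flow functions $\mu_e:\R_+\to\R_+$ for $e\in\mc E$, and constant external inflows $a\in\R_+^{\mc V}$ with total $\Lambda:=a(\mc V)>0$. The node $n\notin\mc V$ is the \emph{destination}. A node $v$ is an \emph{origin} if $a_v>0$, and a \emph{decision node} if $|\mc E_v^+|\ge2$.
\end{definition}

\begin{assumption}\label{a:graph}
The destination has no outgoing links and is reachable from every node. Every node is reachable from an origin.
\end{assumption}

\begin{assumption}\label{a:mu}
Each $\mu_e$ is continuously differentiable and strictly increasing, with $\mu_e(0)=0$ and finite \emph{capacity} $c_e:=\sup\mu_e$.
\end{assumption}

Both assumptions are in force throughout. A \emph{nominal flow} is a vector $f^*$ with
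\[
0<f_e^*<c_e\quad(e\in\mc E),\qquad f^*(\mc E_v^+)=a_v+f^*(\mc E_v^-)\quad(v\in\mc V).
\]
We fix one and put $\rho_e^*:=\mu_e^{-1}(f_e^*)$. Unlike \cite{PartII}, we exclude nominal flows that leave a link unused or saturated.

\begin{definition}[Information structure and routing policy]\label{d:policy}
An \emph{information structure} $\mc I$ gives each $v\in\mc V$ a set of observed links $\mc I_v$, with $\mc E_v^+\subseteq\mc I_v\subseteq\mc E$. An \emph{$\mc I$-policy} $\mc G$ has fixed update times $0=s_0<s_1<\cdots\to\infty$. At time $s_i$, each node $v$ selects a rule $G^v(t,\rho_{\mc I_v})$ as a function of the history of the densities $\rho_{\mc I_v}$ on $[0,s_i]$, and applies it on $[s_i,s_{i+1})$. A rule takes values in the probability vectors on $\mc E_v^+$. It is measurable in $t$, and locally Lipschitz in the densities uniformly in $t$. The policy is \emph{memoryless} if each node always applies one time-independent rule.
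\end{definition}

The setting of \cite{PartII} is that of memoryless policies for the \emph{one-hop} structure $\mc I_v=\mc E_v^+$.

\begin{definition}[Admissible perturbation]
An \emph{admissible perturbation} is a family of functions $\tilde\mu_e\le\mu_e$ satisfying Assumption~\ref{a:mu}. Put $\delta_e:=\sup(\mu_e-\tilde\mu_e)$ and $\tilde c_e:=\sup\tilde\mu_e$, so that $\tilde c_e\ge c_e-\delta_e$. The \emph{magnitude} of the perturbation is $\delta(\mc E)$.
\end{definition}

The policy is not told the perturbation. For $v\in\mc V$ and $e\in\mc E_v^+$, the densities obey
\begin{equation}\label{e:dyn}
\dot\rho_e=\lambda_vG_e^v-f_e,\qquad f_e:=\tilde\mu_e(\rho_e),\qquad\lambda_v:=a_v+f(\mc E_v^-).
\end{equation}
The unperturbed system is the case $\tilde\mu=\mu$. The right-hand side is bounded, and each $\rho(0)\in\R_+^{\mc E}$ gives a unique absolutely continuous solution, which is global and nonnegative. With $\lambda_n:=f(\mc E_n^-)$,
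\begin{equation}\label{e:mass}
\frac{d}{dt}\sum_{e\in\mc E}\rho_e=\Lambda-\lambda_n .
\end{equation}
A solution is \emph{fully transferring} if $\lambda_n(t)\to\Lambda$. By \eqref{e:mass}, this fails whenever the total density grows linearly.

\begin{definition}[Strong resilience]
Let $\mc B(f^*)$ be the set of initial densities from which the unperturbed flow converges to $f^*$, and suppose it is nonempty. The \emph{strong resilience} $\gamma(f^*,\mc G)$ is the infimum of the magnitudes of the admissible perturbations for which some solution starting in $\mc B(f^*)$ is not fully transferring.
\end{definition}

The two benchmarks are the minimum node residual capacity and the network residual capacity,
\[
R(f^*):=\min_{v\in\mc V}\{c(\mc E_v^+)-f^*(\mc E_v^+)\},\qquad
\bar R:=\min_{S\subseteq\mc V:\ a(S)>0}\{c(\partial S)-a(S)\}.
\]
With one origin, $\bar R$ is the min-cut capacity minus $\Lambda$. On acyclic networks with one origin, memoryless one-hop policies satisfy $\gamma\le R(f^*)$, with equality for the locally responsive policies \cite[Theorems 2 and 3]{PartII}. Our proofs do not use this result.

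\section{Strong resilience under information constraints}\label{s:main}

What happens on the links leaving one node can affect another node in two ways: through the flow that the latter receives, or through an observation that it can act on.

\begin{definition}[Clusters and their residual capacity]
The \emph{influence graph} has node set $\mc V$. It has an arc from $u$ to $v\ne u$ if some link goes from $u$ to $v$, or if $v$ is a decision node and $\mc I_v\cap\mc E_u^+\ne\emptyset$. Its strongly connected components are the \emph{clusters}. Let $\mc E_v^{\rm in}$ be the set of links entering $v$ from other clusters, and put
\[
b_v^*:=a_v+f^*(\mc E_v^{\rm in}).
\]
Call $v$ an \emph{entry node} if $b_v^*>0$, that is, if $v$ is an origin or $\mc E_v^{\rm in}\neq\emptyset$. The \emph{minimum cluster residual capacity} is
\begin{equation}\label{e:Gamma}
\Gamma(\mc I,f^*):=\min_S\ \{c(\partial S)-b^*(S)\},
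\end{equation}
where $S$ ranges over the sets that lie in a single cluster and contain an entry node.
\end{definition}

Every nonempty subset $S$ of a cluster has $c(\partial S)>f^*(\partial S)\ge b^*(S)$, so $\Gamma>0$.

\begin{theorem}[Upper bound for every information structure]\label{t:upper}
Let Assumptions~\ref{a:graph} and~\ref{a:mu} hold, and let $f^*$ be a nominal flow and $\mc I$ an information structure. Every $\mc I$-policy $\mc G$ with $\mc B(f^*)\ne\emptyset$ satisfies
\[
\gamma(f^*,\mc G)\le\Gamma(\mc I,f^*).
\]
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{ap:upper}.
\end{IEEEproof}

To attain the bound, a node must learn about links of its cluster that it does not observe. The model has no communication channel, so this information has to travel in the densities themselves.

\begin{definition}[Relaying]\label{d:relay}
A decision node $u$ can \emph{address} a decision node $v\ne u$ if
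\begin{itemize}
\item[(a)] $\mc I_v\cap\mc E_u^+\ne\emptyset$, or
\item[(b)] some, but not all, links of $\mc E_u^+$ have head $v$.
\end{itemize}
A link $e$ can be \emph{relayed} to $v$ if there are decision nodes $u_0,\dots,u_m=v$, with $m\ge0$, such that $e\in\mc I_{u_0}$ and each $u_i$ with $i<m$ can address $u_{i+1}$.
\end{definition}

Let $\mc D_v$ be the set of links whose tail lies in the cluster of $v$ and is reachable from $v$ in the network. It includes $\mc E_v^+$.

\begin{assumption}[Relay condition]\label{a:relay}
For every decision node $v$, every link of $\mc D_v$ can be relayed to $v$.
\end{assumption}

The next theorem is our main result.

\begin{theorem}[Maximal strong resilience]\label{t:main}
Let Assumptions~\ref{a:graph}--\ref{a:relay} hold, and let $f^*$ be a nominal flow. There is an $\mc I$-policy $\mc G$, depending only on the graph, $\mc I$ and $\rho^*$, such that:
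\begin{itemize}
\item[(i)] $\mc B(f^*)=\R_+^{\mc E}$;
\item[(ii)] under every admissible perturbation of magnitude less than $\Gamma(\mc I,f^*)$, every solution converges to a finite density vector and is fully transferring.
\end{itemize}
Hence $\gamma(f^*,\mc G)=\Gamma(\mc I,f^*)$, and this is the maximum over all $\mc I$-policies.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~\ref{ap:lower}.
\end{IEEEproof}

On an acyclic network with one-hop information, the clusters are single nodes, Assumption~\ref{a:relay} is trivial, and $\Gamma=R(f^*)$. We thus recover the optimal value of \cite{PartII}, and Theorem~\ref{t:upper} adds that memory cannot improve it. With cycles, or with one more hop, the value can be much larger.

\begin{corollary}[Networks with two successors per node]\label{c:all}
Suppose that every node of $\mc V$ has at least two distinct successors in $\mc V\cup\{n\}$. Then the maximal strong resilience is $\Gamma(\mc I,f^*)$ for every information structure $\mc I$. If in addition $\mc V$ induces a strongly connected subgraph, it equals $\bar R$ already with one-hop information.
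\end{corollary}
\begin{IEEEproof}
All nodes of $\mc V$ are decision nodes, and $u$ can address $v$ for every arc $(u,v)$ of the influence graph. Each link is observed by its tail, so Assumption~\ref{a:relay} holds. In the strongly connected case there is one cluster and $b^*=a$.
\end{IEEEproof}

Say that $\mc I$ \emph{provides two hops} if $\mc E_w^+\subseteq\mc I_v$ whenever a path with no decision node in its interior leads from a decision node $v$ to a node $w$. When all nodes of $\mc V$ are decision nodes, this just says that each node observes its own outgoing links and those of its successors.

\begin{corollary}[Two hops are as good as global information]\label{c:two}
Suppose that every origin is a decision node and that $\mc I$ provides two hops. Then the maximal strong resilience is $\bar R$, for every nominal flow.
\end{corollary}
\begin{IEEEproof}
Take a simple path from a decision node $v$ to another node $w\in\mc V$. Each decision node on it observes the outgoing links of the next one, and the last one before $w$ observes $\mc E_w^+$. So the links of $\mc E_w^+$ can be relayed to $v$ by steps of type (a), and $w$ lies in the cluster of $v$. This gives Assumption~\ref{a:relay}. Taking $v$ to be an origin shows that no link joins two clusters. Hence $b^*=a$, and $c(\partial S)-a(S)$ is the sum of its nonnegative values on the intersections of $S$ with the clusters. Therefore $\Gamma=\bar R$.
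\end{IEEEproof}

Corollary~\ref{c:two} includes the global structure $\mc I_v=\mc E$. It counts hops between decision nodes because a node with one outgoing link cannot pass information upstream. Along a chain of such nodes, each further observed link can help.

\begin{example}[Intermediate values]
Join one origin to the destination by two internally disjoint paths of $m$ links each, with nominal flow $1$ on every link. Give the $i$th link of the first path capacity $1+i$, and all links of the second path capacity $1+m$. Let the origin observe the first $h$ links of both paths, $1\le h\le m$. The tails of these links form one cluster, whose contribution to \eqref{e:Gamma} is $m+1$. All other clusters are single nodes, and Assumption~\ref{a:relay} holds. The maximal strong resilience is therefore $h+1$.
\end{example}

\begin{example}[The relay condition cannot be omitted]
Let $\mc V=\{0,1,2\}$, with a single origin $0$ and $a_0=2$. Links $1$ and $2$ both go from node $0$ to node $1$, and links $3,4,5$ are $(1,n),(1,2),(2,n)$. All nominal flows are $1$. All capacities are $4$, except $c_5=1+\eps$ with $0<\eps<1$. Let $\mu_1(r)=\mu_2(r)=r$ for $r\le3$. Node $0$ observes everything, and the other nodes have one-hop information. There is one cluster, and $\Gamma=3+\eps$.

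Start from $\rho^*$ and perturb only link $5$. Whatever node $0$ does, $\rho_1+\rho_2\equiv2$, so node $1$ receives the constant inflow $2$. Thus $f_4(t)$ is unaffected by the perturbation. If $\rho^*\in\mc B(f^*)$, then $f_4(t)\to1$, and scaling $\mu_5$ to a capacity just below $1$ shows that $\gamma\le\eps$. So the conclusion of Theorem~\ref{t:main} fails.
\end{example}

\section{Robust equilibrium selection}\label{s:select}

The maximization of $R(f^*)$ over nominal flows is considered in \cite[Section IV]{PartII}. The corresponding problem for $\Gamma$ is also tractable, although \eqref{e:Gamma} may involve exponentially many sets.

For a cluster $K$ and $b\in\R^K$, call $y\in\R^{\mc E_K}$ a \emph{$b$-flow} if
\[
y(\mc E_v^+)-y(\mc E_v^-\cap\mc E_K)=b_v\qquad(v\in K).
\]

\begin{proposition}[Linear programming formulation]
The function $f^*\mapsto\Gamma(\mc I,f^*)$ is concave. Its value at a nominal flow, and its supremum over nominal flows, are the values of linear programs with $O(|\mc V||\mc E|)$ variables and constraints.
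\end{proposition}
\begin{IEEEproof}
Clusters and entry nodes do not depend on $f^*$, so $\Gamma$ is a minimum of affine functions. Fix $r\ge0$ and an entry node $v$ of a cluster $K$. Let $b$ be the restriction of $b^*$ to $K$, increased by $r$ at $v$. By the max-flow min-cut theorem, a $b$-flow with $0\le y\le c$ exists if and only if $c(\partial S)\ge b(S)$ for all $S\subseteq K$. The inequalities with $v\notin S$ always hold. So $\Gamma\ge r$ if and only if such a flow exists for each entry node. These constraints are jointly linear in $r$, $f^*$ and the flows $y$. By continuity, relaxing $0<f^*<c$ to $0\le f^*\le c$ does not change the supremum.
\end{IEEEproof}

\section{Memoryless policies}\label{s:memory}

The larger policy class of Definition~\ref{d:policy} is needed for Theorem~\ref{t:main}. A small perturbation can confine the observations of a memoryless node to a region in which its rule is almost constant.

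\begin{proposition}[Memoryless policies can be far from optimal]\label{p:memory}
For every $\eps\in(0,1/2]$, there are a network satisfying the hypotheses of Corollary~\ref{c:all} and a nominal flow with the following property. With one-hop information the maximal strong resilience is $3+\eps$, whereas every memoryless policy with $\mc B(f^*)\neq\emptyset$ has $\gamma\le6\eps$.
\end{proposition}
\begin{IEEEproof}
Take $\mc V=\{0,1\}$ with $a=(2,0)$, and let links $1,\dots,4$ be $(0,1),(0,n),(1,n),(1,0)$. Put
\[
f^*=(1+\eps,\,1,\,1,\,\eps),\qquad c=(4,\,4,\,1+\eps,\,2\eps).
\]
There is one cluster, and $\Gamma=\min\{6,3+\eps\}=3+\eps$.

Under a memoryless policy the unperturbed system is autonomous and has a solution converging to $\rho^*$. So $\rho^*$ is an equilibrium. Hence $\rho^*\in\mc B(f^*)$, and $G_i^0(\rho_1^*,\rho_2^*)=f_i^*/(2+\eps)$ for $i=1,2$. By continuity, there is $r\in(0,\min\{\rho_1^*,\rho_2^*\})$ such that, on the box $X:=\prod_{i=1}^2[\rho_i^*-r,\rho_i^*]$,
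\begin{equation}\label{e:box}
f_i^*-\eps<\lambda G_i^0<f_i^*\qquad\text{for all }\lambda\in[2,2+\eps/2],\ i=1,2.
\end{equation}
For $i=1,2$, let $\tilde\mu_i=\chi_i\mu_i$, where $\chi_i$ is smooth and nondecreasing, equals $1-\eps$ up to $\rho_i^*-r$, and equals $1$ from $\rho_i^*$ on. Let $\tilde\mu_3=\frac{1-\eps}{1+\eps}\mu_3$ and $\tilde\mu_4=\mu_4/4$. The magnitude is at most $\eps(2+\eps)+2\eps+3\eps/2\le6\eps$.

The inflow of node $0$ now lies in $[2,2+\eps/2]$. Also $\tilde\mu_i(\rho_i^*)=f_i^*$ and $\tilde\mu_i(\rho_i^*-r)\le f_i^*-\eps$ for $i=1,2$. By \eqref{e:box}, the velocity of $(\rho_1,\rho_2)$ points strictly inward on every face of $X$. Starting from $\rho^*$, this pair therefore stays in $X$, and the inflow of link $1$ exceeds $1$. Thus
\[
\frac d{dt}(\rho_1+\rho_3+\rho_4)>1-(1-\eps)-\eps/2=\eps/2,
\]
and the solution is not fully transferring.
\end{IEEEproof}

\section{Conclusion}\label{s:end}

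For nominal flows that are positive and below capacity, and under the relay condition, the maximal strong resilience of a dynamical flow network is its minimum cluster residual capacity. This value depends on the observations only through the clusters that they create.

The result identifies a limit of performance. The policy that attains it adapts very slowly and decodes exact trajectories, and we make no claim about convergence rates or measurement noise. Two further questions remain open. One is the optimal value when the relay condition fails. The other is whether memoryless two-hop policies can approach $\bar R$ on acyclic networks. Proposition~\ref{p:memory} does not decide this, since its network has a cycle and one-hop information.

\appendices

\section{Proof of Theorem~\ref{t:upper}}\label{ap:upper}

Let $S$ attain the minimum in \eqref{e:Gamma}, and let $K$ be its cluster. Choose $0<\theta<b^*(S)/c(\partial S)$. Put $\tilde\mu_e=\theta\mu_e$ on $\partial S$ and $\tilde\mu_e=\mu_e$ elsewhere. The magnitude $(1-\theta)c(\partial S)$ can be made arbitrarily close to $\Gamma$.

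Let $A$ be the set of nodes outside $K$ from which $K$ is reachable in the influence graph. A predecessor of a node of $A$ in that graph also reaches $K$. It cannot lie in $K$, because $K$ is a strongly connected component, so it lies in $A$. Thus all links entering nodes of $A$, and all links observed by decision nodes of $A$, belong to $\mc E_A$. The other nodes of $A$ have no routing choice.

Consequently, the equations for $\mc E_A$ form a closed system containing no perturbed link. Fix an initial density in $\mc B(f^*)$. By uniqueness and induction over the update times, the perturbed and unperturbed solutions agree on $\mc E_A$. In particular $f_e(t)\to f_e^*$ on every link entering $K$ from outside. Therefore
\[
\frac d{dt}\sum_{e\in\mc E_S}\rho_e\ \ge\ \sum_{v\in S}\big(a_v+f(\mc E_v^{\rm in})\big)-f(\partial S)\ \ge\ b^*(S)-\theta c(\partial S)-o(1).
\]
The total density grows linearly, so the solution is not fully transferring. \hfill$\blacksquare$

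\section{Proof of Theorem~\ref{t:main}}\label{ap:lower}

We first define the policy and show that the nodes can implement it. We then identify an equilibrium of a single cluster, bound the excess flow that it sends downstream, and prove convergence to it. An induction over the clusters completes the proof. The perturbation and the initial density are fixed throughout, and constants may depend on them.

\subsection{The policy}

For $k\ge3$, put $t_k:=k!$ and $\eps_k:=1/(|\mc E|\log k)$. Divide time into \emph{windows} $W_k$ and \emph{holding intervals} $H_k$:
\[
W_k:=[t_k,t_k+1/k),\qquad H_3:=[0,t_3),\qquad H_{k+1}:=[t_k+1/k,t_{k+1}).
\]
During $H_k$, the nodes use constant routing fractions $g_e^k\ge\eps_k$. Initially, $g_e^3:=1/|\mc E^+_{\sigma(e)}|$.

Define the \emph{cost} $\ell_e^k$ as $\log(\rho_e(t_k)/\rho_e^*)$, truncated to $[-\log k,\log k]$. For a cluster $K$, define a substochastic matrix and a vector, both indexed by $\mc E_K$:
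\[
P_{ej}^k:=\begin{cases}g_j^k&\text{if }\sigma(j)=\tau(e),\\0&\text{otherwise,}\end{cases}
\qquad Q^k:=(I-P^k)^{-1}\ell^k .
\]
From each node of $K$, a path of at most $|K|$ links leaves $K$. Hence $(P^k)^{|K|+1}\one\le(1-\eps_k^{|K|})\one$. The inverse therefore exists, is nonnegative, and satisfies
\begin{equation}\label{e:inv}
(I-P^k)^{-1}\one\le(|K|+1)\,\eps_k^{-|K|}\,\one .
\end{equation}
The number $Q_e^k$ is the mean cost that a particle entering $e$ accumulates until it leaves the cluster. For $v\in K$, the next fractions are
\begin{equation}\label{e:update}
(g^{k+1})^v:=\Pi_v^{k+1}\Big((g^k)^v-\tfrac1k(Q^k)^v\Big),
\end{equation}
where $\Pi_v^{k+1}$ is the Euclidean projection onto the probability vectors on $\mc E_v^+$ whose entries are all at least $\eps_{k+1}$.

The restriction of $g^{k+1}$ to $\mc D_v$ depends only on the restrictions of $g^k$ and $\rho(t_k)$ to $\mc D_v$. So a decision node $v$ can compute its fractions recursively, provided that it learns $\rho_e(t_k)$ for all $e\in\mc D_v$ during $W_k$. We now arrange this.

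Note first that all densities, and hence all $\lambda_v$, are positive for $t>0$. On $(0,t_3]$ this follows by induction on the distance from the origins, since $g^3>0$. Positivity then persists, because $\dot\rho_e\ge-\tilde\mu_e(\rho_e)$ and $\tilde\mu_e$ is locally Lipschitz with $\tilde\mu_e(0)=0$.

\begin{lemma}[Signaling]\label{l:signal}
Suppose that $u$ can address $v$. Let $(s,s+h)$ be an interval, with $s,h>0$, on which all nodes other than $u$ split their inflow uniformly. For each $\xi\in(0,1)$, node $u$ has a rule on this interval, depending only on $t$ and $\xi$, such that $v$ can recover $\xi$ from its observations without knowing $\tilde\mu$.
\end{lemma}
\begin{IEEEproof}
In case (a) of Definition~\ref{d:relay}, let $J$ consist of one link of $\mc I_v\cap\mc E_u^+$. In case (b), let $J$ consist of all links from $u$ to $v$. In both cases $\emptyset\ne J\subsetneq\mc E_u^+$. Node $u$ spreads a fraction $\phi(t)$ of its inflow evenly over $J$, and the rest evenly over $\mc E_u^+\setminus J$, where $\phi$ is nondecreasing with values in $[0,1]$.

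All flows are continuous in time, and $\lambda_u>0$. So for $j\in J$, the density $\rho_j$ has one-sided derivatives everywhere. The right derivative exceeds the left one at the jumps of $\phi$, and equals it elsewhere. Densities on links outside $\mc E_u^+$ are continuously differentiable.

In case (a), let $\phi$ jump from $0$ to $1$ at $s+\xi h$. This is the only point of the interval at which the observed density $\rho_j$ is not differentiable, so it reveals $\xi$.

In case (b), one jump might go unnoticed, because $\tilde\mu_j'$ may vanish. Let $q_1,q_2,\dots$ be distinct points forming a dense subset of $Z:=(s,s+\xi h)$, and put $\phi(t):=\sum_{q_i\le t}2^{-i}$. At $q_i$, the right and left derivatives of $\lambda_v$ differ by
\[
\frac{2^{-i}\lambda_u(q_i)}{|J|}\sum_{j\in J}\tilde\mu_j'(\rho_j(q_i)).
\]
Fix $j\in J$. On any open subinterval of $Z$, the density $\rho_j$ has a corner, so its range contains a nondegenerate interval. As $\tilde\mu_j$ is strictly increasing, $\tilde\mu_j'(\rho_j(t))>0$ on a nonempty open subset of that subinterval, and this subset contains some $q_i$. Thus $\lambda_v$ fails to be differentiable on a dense subset of $Z$. It is continuously differentiable on $(s+\xi h,s+h)$.

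For $e\in\mc E_v^+$ we have $\dot\rho_e=\lambda_v/|\mc E_v^+|-\tilde\mu_e(\rho_e)$, and the last term is continuously differentiable. So $s+\xi h$ is the supremum of the times in $(s,s+h)$ at which the observed density $\rho_e$ is not twice differentiable.
\end{IEEEproof}

By Assumption~\ref{a:relay}, we can fix a relay sequence for each decision node $v$ and each $e\in\mc D_v$. Divide $W_k$ into equal slots, one for each step of each sequence, keeping the steps of a sequence in order. In these slots, pass on $\xi=\rho_e(t_k)/(1+\rho_e(t_k))$ by Lemma~\ref{l:signal}. During a window, nodes split uniformly whenever they are not sending. This defines an $\mc I$-policy, whose update times are the endpoints of the slots and of the holding intervals.

\subsection{Equilibria of a cluster and diffusivity}

Fix a cluster $K$. By Assumption~\ref{a:graph}, each node of $K$ is reachable within $K$ from an entry node, and $\partial S\ne\emptyset$ for every nonempty $S\subseteq K$. Call $b\in\R_+^K$ \emph{feasible} if it is positive exactly at the entry nodes and
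\begin{equation}\label{e:cut}
b(S)<\tilde c(\partial S)\qquad\text{for all nonempty }S\subseteq K.
\end{equation}
For $p\in\R^K$, extended by zero outside $K$, and $e\in\mc E_K$, put
\begin{equation}\label{e:pot}
\hat\ell_e:=p_{\sigma(e)}-p_{\tau(e)},\qquad\hat\rho_e:=\rho_e^*\exp(\hat\ell_e),\qquad\hat f_e:=\tilde\mu_e(\hat\rho_e).
\end{equation}
Note that $0<\hat f_e<\tilde c_e$. Call $p$ a \emph{potential for $b$} if $\hat f$ is a $b$-flow. The existence argument below is the standard duality for nonlinear resistive networks \cite{Rock}.

\begin{lemma}[Existence and diffusivity]\label{l:eq}
Every feasible $b$ has a potential. For any such potential,
\begin{equation}\label{e:diff}
\sum_{e\in\partial K}[\hat f_e-f_e^*]_+\le\sum_{v\in K}[b_v-b_v^*]_++\delta(\mc E_K).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The potentials are the stationary points of the convex function
\[
F(p):=\sum_{e\in\mc E_K}\int_0^{p_{\sigma(e)}-p_{\tau(e)}}\tilde\mu_e(\rho_e^*\exp r)\,dr-b\cdot p .
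\]
Let $q\in\R^K$ be nonzero, extended by zero outside $K$. Put $S_r:=\{v\in K:q_v>r\}$, and let $\mc C_r$ be the set of links from $S_r$ to $K\setminus S_r$. Then
\begin{align*}
\lim_{s\to\infty}\frac{F(sq)}s&=\sum_{e\in\mc E_K}\tilde c_e[q_{\sigma(e)}-q_{\tau(e)}]_+-b\cdot q\\
&=\int_0^\infty\big(\tilde c(\partial S_r)-b(S_r)\big)\,dr+\int_{-\infty}^0\big(\tilde c(\mc C_r)+b(K\setminus S_r)\big)\,dr .
\end{align*}
Both integrands are nonnegative. The first is positive when $S_r\ne\emptyset$, by \eqref{e:cut}. The second is positive when $S_r\ne K$, since $K\setminus S_r$ then contains an entry node or receives a link from $S_r$. So the limit is positive for every $q\ne0$. The convex function $F$ thus has bounded sublevel sets, and attains its minimum.

Now let $p$ be a potential and $U:=\{v\in K:p_v>0\}$. On $\partial U$ we have $\hat\rho_e>\rho_e^*$, so $\hat f_e\ge f_e^*-\delta_e$. On links from $K\setminus U$ to $U$, or from $K\setminus U$ out of $K$, we have $\hat\rho_e\le\rho_e^*$, so $\hat f_e\le f_e^*$. The restriction of $f^*$ to $\mc E_K$ is a $b^*$-flow. Summing the conservation laws over $U$ therefore gives
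\[
\hat f(\partial U)-f^*(\partial U)\le b(U)-b^*(U).
\]
Links of $\partial K$ outside $\partial U$ contribute nothing to the left side of \eqref{e:diff}. That side is thus at most
\[
\sum_{e\in\partial U}[\hat f_e-f_e^*]_+=\sum_{e\in\partial U}(\hat f_e-f_e^*)+\sum_{e\in\partial U}[f_e^*-\hat f_e]_+\le b(U)-b^*(U)+\delta(\partial U),
\]
which proves \eqref{e:diff}.
\end{IEEEproof}

\subsection{Convergence of a cluster}

In this subsection, link vectors are restricted to $\mc E_K$, and we assume that
\begin{equation}\label{e:input}
b_v(t):=a_v+\sum_{e\in\mc E_v^{\rm in}}f_e(t)\longrightarrow b_v\quad(v\in K),\qquad\text{with $b$ feasible.}
\end{equation}
Define
\[
u_e^k:=g_e^kb_{\sigma(e)},\qquad x^k:=\big(I-(P^k)^T\big)^{-1}u^k,\qquad\theta_k:=\min\Big\{1,\ \min_e\frac{\tilde c_e}{x_e^k}\Big\}.
\]
Then $x^k$ is a $b$-flow, and $g_e^k=x_e^k/x^k(\mc E_{\sigma(e)}^+)$. It is the flow that $g^k$ would produce if the capacities were unlimited, and $\theta_k<1$ means that $g^k$ overloads some link.

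Call a sequence \emph{tame} if it is $O((\log k)^m)$ for some $m$. By \eqref{e:inv}, the entries of $(I-P^k)^{-1}$, $Q^k$ and $x^k$ are tame. Following a path from an entry node gives $x_e^k\ge\eps_k^{|K|}\min\{b_v:b_v>0\}$. So $1/x_e^k$ and $1/\theta_k$ are tame as well.

The next lemma compares the actual flow with $x^k$, even under overload. Its proof is a one-sided version of the $\ell_1$-contraction argument for monotone flow networks \cite{CLS}.

\begin{lemma}[Comparison on holding intervals]\label{l:comp}
Assume \eqref{e:input} and fix $\eta\in(0,1/2)$. For all large $k$, the bounds
\begin{equation}\label{e:sand}
(1-2\eta)\theta_kx^k\le f(t)\le(1+2\eta)x^k
\end{equation}
hold at $t=t_k$. They hold throughout $H_k$ if $(1-\eta)\theta_kx^k\le f\le(1+\eta)x^k$ at the start of $H_k$.
\end{lemma}
\begin{IEEEproof}
We drop the index $k$ from $P,u,x,\theta$. Put $\alpha:=k^{-1/2}$, $w:=(I-P^T)^{-1}\one$, and
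\[
y^+:=(1+\eta)x+\alpha w,\qquad y^-:=(1-\eta)\theta x-\alpha w .
\]
By tameness, $\alpha w\le\eta\theta x$ for large $k$. Then $y^->0$, and $y^-\le f\le y^+$ implies \eqref{e:sand}.

For large $k$ we also have $(1-\eta)b\le b(t)\le(1+\eta)b$ on $H_k$, since $b_v(t)\equiv0$ at the nodes where $b_v=0$. On $H_k$, the dynamics read $\dot\rho_e=g_e^kb_{\sigma(e)}(t)-((I-P^T)f)_e$. Hence
\begin{equation}\label{e:drift}
\alpha\one+(I-P^T)(y^--f)\ \le\ \dot\rho\ \le\ -\alpha\one-(I-P^T)(f-y^+).
\end{equation}
Let $z_e^\pm:=\tilde\mu_e^{-1}(y_e^\pm)$, with $z_e^+:=\infty$ if $y_e^+\ge\tilde c_e$, and set
\[
N^+:=\sum_e[\rho_e-z_e^+]_+,\qquad N^-:=\sum_e[z_e^--\rho_e]_+ .
\]
For any vector $d$ and $J:=\{e:d_e>0\}$, substochasticity of $P$ gives
\[
\sum_{e\in J}(P^Td)_e\le\sum_j[d_j]_+=\sum_{e\in J}d_e .
\]
Apply this with $d=f-y^+$ and with $d=y^--f$, and sum the corresponding inequality in \eqref{e:drift} over $J$. It follows that $N^+$ and $N^-$ are nonincreasing on $H_k$, and that $\dot N^\pm\le-\alpha$ at almost all times at which $N^\pm>0$. The second claim follows, since its hypothesis gives $N^\pm=0$ at the start of $H_k$.

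In general, $N^+=O(t_{k-1})$ at the start of $H_k$, by \eqref{e:mass}. Also $N^-=O(1)$, because $y^-\le(1-\eta)\tilde c$. The length of $H_k$ is at least $(k-2)t_{k-1}$, and $\alpha(k-2)\to\infty$. So $N^\pm(t_k)=0$ for large $k$, which proves the first claim.
\end{IEEEproof}

\begin{lemma}[Global convergence of a cluster]\label{l:conv}
Assume \eqref{e:input}, and let $p$ be any potential for $b$. Then $\rho_e(t)\to\hat\rho_e$ for every $e\in\mc E_K$.
\end{lemma}
\begin{IEEEproof}
Put $\hat\lambda_v:=\hat f(\mc E_v^+)$ and $\hat g_e:=\hat f_e/\hat\lambda_{\sigma(e)}>0$. Define
\[
L_k:=\sum_{v\in K}\hat\lambda_v\,|(g^k)^v-\hat g^v|^2,\qquad
T_e^k:=(\ell_e^k-\hat\ell_e)(x_e^k-\hat f_e),\qquad D_k:=\sum_eT_e^k .
\]

\emph{Step 1: a recursion for $L_k$.} Let $\psi_v:=\sum_{e\in\mc E_v^+}g_e^kQ_e^k$ for $v\in K$, and $\psi_v:=0$ otherwise. Then $Q_e^k=\ell_e^k+\psi_{\tau(e)}$ and $b\cdot\psi=u^k\cdot Q^k=x^k\cdot\ell^k$. Since $\hat f$ is a $b$-flow,
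\begin{align*}
\sum_{v\in K}\hat\lambda_v\big((g^k)^v-\hat g^v\big)\cdot(Q^k)^v
&=\sum_{v\in K}\hat\lambda_v\psi_v-\sum_e\hat f_e(\ell_e^k+\psi_{\tau(e)})\\
&=b\cdot\psi-\hat f\cdot\ell^k=(x^k-\hat f)\cdot\ell^k .
\end{align*}
This is the performance difference identity for Markov decision processes \cite{KL}. By \eqref{e:pot}, every $b$-flow $y$ has $y\cdot\hat\ell=b\cdot p$, so the last expression equals $D_k$.

For large $k$, the projection in \eqref{e:update} fixes $\hat g^v$. Projections onto convex sets are nonexpansive and $Q^k$ is tame, so
\begin{equation}\label{e:rec}
L_{k+1}\le L_k-\frac{2D_k}k+o\Big(\frac1k\Big).
\end{equation}

\emph{Step 2: along any subsequence with $\limsup D_k\le0$, one has $x^k\to\hat f$.} Write $f^k:=f(t_k)$. By Lemma~\ref{l:comp}, there are $\beta_k\to0$ with
\begin{equation}\label{e:beta}
(1-\beta_k)\theta_kx^k\le f^k\le(1+\beta_k)x^k .
\end{equation}
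Take $k$ so large that $\beta_k\le1/2$ and $\log k>1+\max_e|\hat\ell_e|$. Then $\ell_e^k-\hat\ell_e$ has the sign of $f_e^k-\hat f_e$. Moreover, along any subsequence, one of these differences tends to zero if and only if the other does. We record three lower bounds on $T_e^k$.

\begin{itemize}
\item[(A)] If $f_e^k\ge\hat f_e$, then $T_e^k\ge-o(1)$. Indeed, $T_e^k<0$ forces $x_e^k<\hat f_e\le f_e^k\le(1+\beta_k)x_e^k$, and then both factors of $T_e^k$ are $o(1)$.

\item[(B)] If $f_e^k<\hat f_e$ and $\theta_k=1$, then $T_e^k\ge-o(1)$. Here $T_e^k<0$ forces $(1-\beta_k)x_e^k\le f_e^k<\hat f_e<x_e^k$, and again both factors are $o(1)$.

\item[(C)] If $f_e^k<\hat f_e$, then $x_e^k\le2f_e^k/\theta_k$ gives
\[
T_e^k\ge-(\hat\ell_e-\ell_e^k)x_e^k\ge-\frac M{\theta_k},\qquad M:=2\max_j\sup_{0<r\le\hat\rho_j}\tilde\mu_j(r)\log\frac{\hat\rho_j}r .
\]
The constant $M$ is finite because $\tilde\mu_j(r)=O(r)$ near zero.
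\end{itemize}

Suppose that $\theta_k<1$ infinitely often along the subsequence. Pass to a further subsequence on which $\theta_kx_j^k=\tilde c_j$ for one fixed link $j$. By \eqref{e:beta}, $f_j^k\to\tilde c_j$, so $\rho_j(t_k)\to\infty$ and $\ell_j^k\to\infty$. Also $x_j^k-\hat f_j\ge(\tilde c_j-\hat f_j)/\theta_k$. Using (A) and (C) on the other links,
\[
D_k\ge\frac{(\ell_j^k-\hat\ell_j)(\tilde c_j-\hat f_j)-|\mc E|M}{\theta_k}-o(1)\longrightarrow\infty ,
\]
a contradiction.

So $\theta_k=1$ eventually along the subsequence. By (A), (B) and $\limsup D_k\le0$, every $T_e^k$ tends to zero. Moreover $x^k\le\tilde c$, so \eqref{e:beta} gives $f^k-x^k\to0$. If $|x_e^k-\hat f_e|$ stayed away from zero along a further subsequence, then so would $|f_e^k-\hat f_e|$, $|\ell_e^k-\hat\ell_e|$ and $|T_e^k|$. Hence $x^k\to\hat f$.

\emph{Step 3: $g^k\to\hat g$.} Fix $r>0$. Along any subsequence, $x^k\to\hat f$ implies $L_k\to0$. So Step 2 yields $\kappa>0$ such that $D_k\ge\kappa$ for all large $k$ with $L_k\ge r$. For those $k$, \eqref{e:rec} eventually gives $L_{k+1}\le L_k-\kappa/k$. As $\sum1/k=\infty$, we have $L_k<r$ infinitely often. Since $D_k$ is tame, \eqref{e:rec} also gives $L_{k+1}\le L_k+o(1)$. Together these facts imply $\limsup L_k\le r$. Thus $L_k\to0$.

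\emph{Step 4: convergence at all times.} Since $g^k\to\hat g>0$, the linear equations defining $x^k$ converge to a nonsingular system solved by $\hat f$. So $x^k\to\hat f$, and $\theta_k=1$ eventually. By \eqref{e:beta}, $f(t_k)\to\hat f$, and hence $\rho(t_k)\to\hat\rho$. As $\dot\rho$ is bounded and $W_k$ has length $1/k$, we get $\sup_{t\in W_k}|\rho(t)-\hat\rho|\to0$. For each $\eta$, the last hypothesis of Lemma~\ref{l:comp} therefore holds for large $k$, and \eqref{e:sand} holds throughout $H_k$. Since $\eta$ is arbitrary, $f(t)\to\hat f$ and $\rho(t)\to\hat\rho$.
\end{IEEEproof}

\subsection{Induction over the clusters}

Suppose that $\delta(\mc E)<\Gamma$. Order the clusters as $K_1,\dots,K_m$, so that all arcs between different clusters go forward. Put $A_i:=K_1\cup\dots\cup K_i$. We show by induction on $i$ that the densities on $\mc E_{A_i}$ have finite positive limits, and that the limit flows $\hat f$ satisfy
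\begin{equation}\label{e:ind}
\sum_{e\in\partial A_i}[\hat f_e-f_e^*]_+\le\delta(\mc E_{A_i}).
\end{equation}
There is nothing to prove for $i=0$.

Assume the claim for $i$. Let $K:=K_{i+1}$, and let $J\subseteq\partial A_i$ be the set of links entering $K$ from other clusters. The inputs $b_v(t)$, $v\in K$, converge to a vector $b$ that is positive exactly at the entry nodes, and
\begin{equation}\label{e:excess}
\sum_{v\in K}[b_v-b_v^*]_+\le\sum_{e\in J}[\hat f_e-f_e^*]_+\le\delta(\mc E_{A_i}).
\end{equation}
If $S\subseteq K$ contains an entry node, then
\[
\tilde c(\partial S)-b(S)\ge c(\partial S)-\delta(\mc E_K)-b^*(S)-\delta(\mc E_{A_i})\ge\Gamma-\delta(\mc E)>0 .
\]
For the other nonempty $S\subseteq K$, we have $b(S)=0<\tilde c(\partial S)$. So $b$ is feasible. By Lemmas~\ref{l:eq} and~\ref{l:conv}, the densities on $\mc E_K$ have finite positive limits, and the limit flows satisfy \eqref{e:diff}. Now $\partial A_{i+1}=(\partial A_i\setminus J)\cup\partial K$. Thus \eqref{e:diff} and the first inequality in \eqref{e:excess} give
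\[
\sum_{e\in\partial A_{i+1}}[\hat f_e-f_e^*]_+\le\sum_{e\in\partial A_i}[\hat f_e-f_e^*]_++\delta(\mc E_K)\le\delta(\mc E_{A_{i+1}}),
\]
which is \eqref{e:ind} for $i+1$.

All densities therefore converge, and the limit flow is conserved at every node of $\mc V$. Summing over $\mc V$ gives $\lambda_n(t)\to\Lambda$, which proves (ii). If $\tilde\mu=\mu$, then $p=0$ is a potential for $b^*$ in every cluster. Lemma~\ref{l:conv} and the same induction then give $f(t)\to f^*$, which proves (i). Hence $\gamma(f^*,\mc G)\ge\Gamma$, and Theorem~\ref{t:upper} gives equality and optimality. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{PartI} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical flow networks -- Part I: Locally responsive policies and weak resilience,'' arXiv:1102.1107, 2011. Journal version: \emph{IEEE Trans. Automatic Control}, vol.~58, no.~2, 2013.

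\bibitem{PartII} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical flow networks -- Part II: Strong resilience, equilibrium selection and cascaded failures,'' arXiv:1103.4893, 2011. Journal version: \emph{IEEE Trans. Automatic Control}, vol.~58, no.~2, 2013. Numbered references are to the arXiv version.

\bibitem{CLS} G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control of Network Systems}, vol.~2, no.~1, pp.~57--67, 2015.

\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

\bibitem{Como} G.~Como, ``On resilient control of dynamical flow networks,'' arXiv:1701.03614, 2017.

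\bibitem{SSD} K.~Savla, J.~S. Shamma, and M.~A. Dahleh, ``Network effects on robustness of dynamic systems,'' arXiv:1909.06506, 2019.

\bibitem{SCD} K.~Savla, G.~Como, and M.~A. Dahleh, ``Robust network routing under cascading failures,'' \emph{IEEE Trans. Network Science and Engineering}, vol.~1, no.~1, pp.~53--66, 2014.

\bibitem{YRD} A.~Y. Yazicioglu, M.~Roozbehani, and M.~A. Dahleh, ``Resilience of locally routed network flows: More capacity is not always better,'' arXiv:1608.04155, 2016.

\bibitem{KHY} H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Automatic Control}, vol.~23, no.~2, 1978.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automatic Control}, vol.~26, no.~5, pp.~1133--1139, 1981.

\bibitem{GA} Z.~Gong and M.~Aldeen, ``Stabilization of decentralized control systems,'' \emph{J. Mathematical Systems, Estimation, and Control}, vol.~7, no.~1, 1997.

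\bibitem{Gallager} R.~G. Gallager, ``A minimum delay routing algorithm using distributed computation,'' \emph{IEEE Trans. Communications}, vol.~25, no.~1, pp.~73--85, 1977.

\bibitem{BK} V.~S. Borkar and P.~R. Kumar, ``Dynamic Cesaro-Wardrop equilibration in networks,'' \emph{IEEE Trans. Automatic Control}, vol.~48, no.~3, pp.~382--396, 2003.

\bibitem{Multi} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Stability analysis of transportation networks with multiscale driver decisions,'' arXiv:1101.2220, 2011.

\bibitem{Rock} R.~T. Rockafellar, \emph{Network Flows and Monotropic Optimization}. Wiley, 1984.

\bibitem{KL} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. International Conference on Machine Learning}, 2002.

\end{thebibliography}

\end{document}
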